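# The Birth of Attractive Fixed Points in Large Random Recurrent Networks (with Emphasis on the Critical Self-Excitation at High Gain)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much self-excitation a typical large sigmoid network needs in order to have an attractive fixed point. The network has $N$ hyperbolic tangent neurons, self-connections of weight $s$, and independent Gaussian weights of variance $g^2/N$. For large gain $g$, and with probability tending to one as $N\to\infty$, the number of attractive fixed points passes from zero to exponentially many at

$$s=\tfrac14\ln g+\tfrac18\ln(32/\pi)-\tfrac14(1-\gamma)+o(1),$$

where $\gamma$ is Euler's constant. In any bounded window above this threshold we find the exact exponential growth rate. At every gain, we prove that bistability of the individual neurons does not suffice to create attractors, and that attractors appear strictly before the stability line of Gaussian mean-field theory is reached. The results hold in both discrete and continuous time.

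## 1 Introduction

Attractive fixed points are the simplest means by which a recurrent network holds information. They serve as stored patterns in associative memories (Hopfield, 1984) and as loops in networks that imitate finite state machines. It is therefore natural to ask which networks have them, and in what number.

Tiňo, Horne and Giles (2001) studied this question for two neurons. They showed that, when the neurons are self-exciting and their mutual weights have the same sign, attractors lie on the outer branches of the bent null-clines and are born in saddle-node bifurcations. For $N$ neurons they used the Jacobian determinant to show that attractors approach saturation as the gain grows, quantifying a theorem of Hirsch (1994). Such results restrict the position of an attractor in a large network, but do not say whether one exists. Self-excitation helps a neuron to keep its state, while input from the rest of the network dislodges it. The problem is to find where the two effects balance.

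The standard setting for this problem is a network with random weights (Sompolinsky, Crisanti & Sommers, 1988). The closest earlier work is of three kinds:

- *Mean-field theory.* Stern, Sompolinsky and Abbott (2014) studied the self-exciting random network in continuous time. They found a transition from persistent chaos to a phase with many stable fixed points, and located it by a non-rigorous calculation in which the recurrent inputs are Gaussian. Marino, Livi and Politi (2026) estimated the number of stable fixed points of disordered neural models by perturbation theory and simulation.
- *Expected numbers of fixed points.* For networks without self-excitation, fixed points of all stability types were counted by Wainrib and Touboul (2013), by Stubenrauch et al. (2025), and rigorously by Touboul (2026). Ben Arous, Fyodorov and Khoruzhenko (2021) computed the expected number of stable equilibria of isotropic Gaussian vector fields, a class that does not contain neural networks. A large expectation does not imply existence in a typical network.
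- *Binary or symmetric networks.* Attractors have been counted by methods of statistical physics for asymmetric threshold networks (Gutfreund, Reger & Young, 1988; Hwang et al., 2019) and for symmetric analog networks (Waugh, Marcus & Westervelt, 1990).

To our knowledge, the onset of attractors in the asymmetric analog network has not been located rigorously. We show that at high gain it occurs at

$$s_c(g)=\frac14\ln g+\frac18\ln\frac{32}{\pi}-\frac{1-\gamma}{4}\approx\frac14\ln g+0.184, \tag{1}$$

and we count the attractors beyond it (Theorem 4). The Gaussian calculation gives (1) without its last term. For a given large $s$, attractors therefore survive up to a gain that is $e^{1-\gamma}\approx1.53$ times the mean-field value. A discrepancy is present along the whole mean-field line (Theorem 3).

Sections 2 and 3 fix the notation. Sections 4 and 5 bound the number of stable fixed points from above, at all gains. Section 6 gives a lower bound, and section 7 shows that the two bounds meet at high gain.

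## 2 Basic definitions

Let $x$ be a fixed point of a differentiable map, with Jacobian $J$. We call $x$ *attractive* if all eigenvalues of $J$ have modulus less than 1. We call it *weakly stable* if all of them have real part at most 1. Every Lyapunov stable fixed point is weakly stable. Our lower bounds concern attractive points and our upper bounds concern weakly stable ones.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_{\min}$ for the least singular value, and $p_v$ for the centered Gaussian density of variance $v$. The binary entropy is $H(h)=-h\ln h-(1-h)\ln(1-h)$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$ with all other parameters fixed. The letters $c,C$ denote positive constants independent of $N$.

We use Gaussian concentration and isoperimetry (Ledoux, 2001). We also use the fact that an $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001).

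## 3 The model

The network iterates the map

$$F(x)=\tanh(sx+gWx),\qquad x\in(-1,1)^N, \tag{2}$$

where $s\ge0$, $g>0$, and the entries of $W$ are independent centered Gaussians of variance $1/N$. We denote the number of attractive fixed points by $A_N$ and the number of weakly stable ones by $A_N^+$.

Write $x=\tanh u$ and $\eta=u-sx$. Then $x$ is a fixed point exactly when $gWx=\eta$. Its Jacobian is

$$J=D(sI+gW),\qquad D=\mathrm{diag}(d_i),\quad d_i=1-x_i^2 .$$

The function $u-s\tanh u$ increases on $(u_*,\infty)$, where $\cosh^2u_*=\max\{s,1\}$. It maps this interval onto $(-\eta_*,\infty)$, with $\eta_*=s\tanh u_*-u_*$. Define the *outer branch* $\psi$ on $(-\eta_*,\infty)$ by

$$\psi(u-s\tanh u)=\tanh u,\qquad u>u_* .$$

It is increasing and concave, and

$$\psi'=\frac{d}{1-sd},\qquad d=1-\psi^2 . \tag{3}$$

For $s>1$ we have $\psi^2>1-1/s$. In that case a neuron with input $|\eta_i|<\eta_*$ can rest at either $\psi(\eta_i)$ or $-\psi(-\eta_i)$.

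The growth rate of the number of attractors will be expressed through

$$\Phi(q,\lambda,\beta)=\lambda-\beta q+\ln\left(2\int_{-\eta_*}^\infty p_{g^2q}(y)\,e^{\beta\psi(y)^2-\lambda g^2\psi'(y)^2}dy\right).$$

For $s+g>1$, put

$$\Sigma(s,g)=\max_{q_0\le q\le1}\ \inf_{\lambda\ge0,\ \beta\in\mathbb R}\Phi(q,\lambda,\beta),\qquad q_0=1-\frac1{s+g}. \tag{4}$$

The maximum exists because the infimum is upper semicontinuous in $q$.

## 4 Stability and the distribution of transfer function derivatives

For $u\ne0$, let $\Pr_u$ and $\mathbb E_u$ refer to the law of $W$ given $gWx=\eta$. Under this law

$$W=\frac{\eta x^T}{g\|x\|^2}+\tilde WP,$$

where $\tilde W$ is an unconditioned copy of $W$ and $P$ is the orthogonal projection on $x^\perp$.

Since $\|W\|\le3$ w.h.p., we consider only points $u$ with $\|\eta\|\le3g\|x\|$. They satisfy $\|u\|\le(s+3g)\|x\|$, and hence $d_i\ge e^{-C\sqrt N}$. Let $f(z)=\det(zI-J)$.

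The network may have exponentially many fixed points, so we need estimates that fail with probability smaller than every exponential. A single determinant $f(z)$ does not admit such a lower bound. The first lemma obtains one by allowing a choice among finitely many $z$. Its first step follows the treatment of random determinants by Tao and Vu (2006) and Touboul (2026).

**Lemma 1:** *Let $z_*>1$ and $\tau,\epsilon,L>0$. There is a finite set $I_0\subset(1,z_*]$ such that, for large $N$ and uniformly in $u$, the following event has $\Pr_u$-probability at most $e^{-LN}$: $\|W\|\le3$, and for all $z\in I_0$,*

$$\ln|f(z)|<\frac12\sum_i\ln\left((z-sd_i)^2+\tau g^2d_i^2\right)-\left(\frac\tau2+\epsilon\right)N .$$

*Proof:* Put $A(z)=zD^{-1}-sI$ and $T(z)=A(z)-gW$, so that $f(z)=\det D\,\det T(z)$. Let $E$ be an $N\times(N-j)$ matrix with orthonormal columns orthogonal to $x$. Let $e^X$ be the volume spanned by the columns of $T(z)E$. This volume is at most the product of the $N-j$ largest singular values of $T(z)$, so

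$$\ln|\det T(z)|\ge X+j\ln\sigma_{\min}(T(z)). \tag{5}$$

We estimate the two terms separately.

- **The volume.** The columns of $T(z)E$ are independent isotropic Gaussian vectors. Given all but one of them, $X$ is a constant plus $\ln\|\zeta\|$, where $\zeta$ is an isotropic Gaussian vector in $j+1$ dimensions with some mean.

  The ratio $\|\zeta\|^2/\mathbb E\|\zeta\|^2$ has variance at most $4/(j+1)$. For large $j$, its moments of any fixed positive or negative order are bounded uniformly in $j$ and in the mean, as the Laplace transform of the noncentral chi-square law shows. Hence, for each real $\theta$,

  $$\kappa_j(\theta)=\sup\ \ln\mathbb E\,e^{\theta(\ln\|\zeta\|-\mathbb E\ln\|\zeta\|)}\to0\qquad(j\to\infty),$$

  where the supremum is over the mean. Exposing the columns one at a time and applying Jensen's inequality to the martingale differences gives $\ln\mathbb E_ue^{\theta(X-\mathbb E_uX)}\le N\kappa_j(\theta)$. Use this with $\theta=2$ and with a large negative $\theta$. We can then fix $j$, independently of $z$, so that

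  $$X\ge\tfrac12\ln\mathbb E_ue^{2X}-\epsilon N/3$$

  with probability at least $1-e^{-(L+1)N}$.

  Let $a_i$ be the eigenvalues of $E^TA(z)E$. We have $e^X\ge|\det(E^TT(z)E)|$. Diagonalize $E^TA(z)E$ and expand this determinant in the principal minors of its Gaussian part. These minors are orthogonal in $L^2$, so

  $$\mathbb E_ue^{2X}\ge\sum_{Q}|Q|!\left(\frac{g^2}N\right)^{|Q|}\prod_{i\notin Q}a_i^2=\int_0^\infty e^{-t}\prod_i\left(a_i^2+\frac{tg^2}N\right)dt\ge e^{-\tau N}\prod_i(a_i^2+\tau g^2).$$

  By interlacing, replacing the $a_i$ with the $N$ eigenvalues $(z-sd_i)/d_i$ of $A(z)$ changes the logarithm of the last product by $O(\sqrt N)$.

- **The least singular value.** Put $\vartheta=e^{-\epsilon N/(3j)}$. Choose $K$ with $(K-1)\epsilon/(3j)>L+2$, and let $I_0$ consist of any $K+1$ points. The vector $T(z)x=zD^{-1}x-u$ vanishes for at most one $z$. So there are $z_1,\dots,z_K\in I_0$ for which $T_l=T(z_l)$ is almost surely invertible. We bound the probability that $\|W\|\le3$ and $\sigma_{\min}(T_l)\le\vartheta$ for all $l$.

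  Let $\xi$ be an independent uniform unit vector, and put $n_l=T_l^{-1}\xi/\|T_l^{-1}\xi\|$. Given any such $W$, with probability at least $1/2$ the vector $\xi$ has a component of size at least $1/N$ along the last left singular vector of every $T_l$. In that case

  $$\|T_ln_l\|\le N\vartheta,\qquad l=1,\dots,K. \tag{6}$$

  Multiplying by $D$ gives $\|(z_lI-J)n_l\|\le N\vartheta$. Apply the Lagrange interpolation polynomials of $z_1,\dots,z_K$, evaluated at $J$, to a linear combination of the $n_l$. Since $\|J\|\le s+3g$, this shows that the matrix $(n_1,\dots,n_K)$ has least singular value at least $c$.

  Now condition on $\xi$ and $(I-\xi\xi^T)W$. This determines each $n_l$ up to sign, because $n_l$ spans the kernel of $(I-\xi\xi^T)T_l$. The vector $W^T\xi$ is still Gaussian with covariance $P/N$. If the above singular value bound holds, the covariance matrix of the $K$ numbers $\xi^TT_ln_l$ has at least $K-1$ eigenvalues larger than $c/N$. So (6) has conditional probability at most $(CN^{3/2}\vartheta)^{K-1}$. The probability we are bounding is at most twice this, and hence at most $e^{-(L+1)N}$.

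Outside an event of probability $e^{-LN}$, both estimates therefore hold at some $z\in I_0$ whenever $\|W\|\le3$. The lemma follows from (5). ■

Call a probability measure $m$ on $[0,1]$ *admissible* if it is carried by $\{d:sd<1\}$ and

$$g^2\int\frac{d^2}{(1-sd)^2}\,dm\le1. \tag{7}$$

Condition (7) is the stability criterion obtained in the physics literature for a typical Jacobian (Stern et al., 2014; Ahmadian, Fumarola & Miller, 2015). We now show that even exponentially rare fixed points cannot evade it.

**Lemma 2:** *Let*

$$e_N(u)=\mathbb E_u\left[\,|\det(I-J)|\ ;\ \|W\|\le3,\ x\text{ is weakly stable}\,\right].$$

*Suppose that along a sequence of points $u$ the empirical distribution of the $d_i$ tends to $m$. Then $\limsup N^{-1}\ln e_N(u)$ is at most $\int\ln(1-sd)\,dm$ if $m$ is admissible, and equals $-\infty$ otherwise.*

*Proof:* Suppose the upper limit is $\ell>-\infty$, and pass to a subsequence that attains it. We have $|f(1)|\le C^N$ when $\|W\|\le3$. So, for some $L$, the event

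$$\mathcal E=\{\|W\|\le3,\ x\text{ is weakly stable},\ |f(1)|\ge e_N(u)/2\}$$

has probability at least $e^{-LN}$.

For fixed $n$, Wick's formula shows that $N^{-1}\mathrm{tr}J^n\to\int(sd)^ndm$ in probability. The conditioning does not affect this, since it is a bounded perturbation of rank one. On $\{\|W\|\le6\}$ the normalized trace is $C/\sqrt N$-Lipschitz in the Frobenius norm, so deviations of fixed size there have probability at most $e^{-cN^2}$. We can therefore choose matrices $W\in\mathcal E$ along which all these moments converge.

Let $\mu$ be a limit point of the eigenvalue distributions of the corresponding Jacobians. It is symmetric under conjugation and carried by $\{\mathrm{Re}\,z\le1\}$. Its Stieltjes transform agrees for large $|z|$ with that of the law of $sd$. By analytic continuation they agree on $\{\mathrm{Re}\,z>1,\ \mathrm{Im}\,z\neq0\}$, and Stieltjes inversion gives $m\{sd>1\}=0$. The two logarithmic potentials then agree for $\mathrm{Re}\,z>1$, so

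$$N^{-1}\ln|f(z)|\to\int\ln(z-sd)\,dm\qquad\text{for all }z>1. \tag{8}$$

Weak stability implies $|f(1)|\le|f(z)|$ for $z>1$. Letting $z\downarrow1$, we get $\ell\le\int\ln(1-sd)\,dm$.

Suppose that (7) fails, possibly because the integral is infinite. Then there are $z_*>1$ and small $\tau,\epsilon>0$ such that

$$\frac12\int\ln\left(1+\frac{\tau g^2d^2}{(z-sd)^2}\right)dm-\frac\tau2\ge2\epsilon,\qquad1<z\le z_* .$$

By Lemma 1, applied with $L+1$, our matrices can also be chosen outside the event described there. This contradicts (8) at some $z\in I_0$. ■

## 5 Transforming the results into an upper bound

**Theorem 1:** *Let $s+g>1$ and $\epsilon>0$. With high probability, $A_N^+\le e^{N(\Sigma(s,g)+\epsilon)}$, and every weakly stable fixed point satisfies*

$$\frac1N\sum_i(1-x_i^2)\le\frac1{s+g}+\epsilon .$$

*Proof:* By the circular law (Bai, 1997), the origin is w.h.p. not weakly stable. A fixed point with $0<\|x\|\le N^{-2}$ would force $\sigma_{\min}((1-s)I-gW)\le N^{-4}$. This has probability $o(1)$ (Sankar, Spielman & Teng, 2006).

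Put $q=\|x\|^2/N$. We count the remaining weakly stable fixed points on the event $\|W\|\le3$. By the Kac–Rice formula (Azaïs & Wschebor, 2009, chapter 6), their expected number in a region of $u$-space is the integral over that region of

$$e_N(u)\prod_ip_{g^2q}(\eta_i). \tag{9}$$

By Jensen's inequality, an admissible measure has $\int d\,dm\le1/(s+g)$. Lemma 2 and compactness thus show that $N^{-1}\ln e_N(u)\to-\infty$ uniformly on $\{q\le q_0-\epsilon'\}$, for any $\epsilon'>0$. Split this region into $O(\ln N)$ dyadic ranges of $q$. On each range the product in (9) is at most $(2\pi g^2q)^{-N/2}$, and the points $u$ under consideration fill a volume of at most $(Cq)^{N/2}$. The contribution of the region is therefore smaller than every exponential. This proves the second assertion.

Now fix $q_1\in[q_0,1]$ and choose $\lambda,\beta$ with $\Phi(q_1,\lambda,\beta)<\Sigma+\epsilon/4$. Define the continuous function

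$$w(d)=(1-sd)\exp\left(\lambda-\frac{\lambda g^2d^2}{(1-sd)^2}\right)\ \text{ for }sd<1,\qquad w(d)=0\ \text{ otherwise}.$$

Admissible measures satisfy $\int\ln(1-sd)\,dm\le\int\ln w\,dm$. By Lemma 2 and compactness, for every $\epsilon_1>0$,

$$e_N(u)\le e^{o(N)}\prod_i(w(d_i)+\epsilon_1)$$

uniformly in $u$. Since $\|\eta\|\le3g\sqrt N$, for $q$ in a small neighborhood of $q_1$ we also have

$$\prod_ip_{g^2q}(\eta_i)\le e^{\epsilon N/4}\prod_ip_{g^2q_1}(\eta_i)\,e^{\beta(x_i^2-q_1)} .$$

The resulting bound on the integral of (9) factors into $N$ equal one-dimensional integrals. As $\epsilon_1\to0$, each of them tends to $e^{\Phi(q_1,\lambda,\beta)}$, by the substitution $y=u-s\tanh u$. Finitely many such neighborhoods cover $[q_0,1]$, and Markov's inequality completes the proof. ■

The determinant argument of Tiňo et al. (2001) forces at least one neuron of an attractor to lie within $O(1/g)$ of saturation. Theorem 1 gives this rate for the average over all neurons of a typical network.

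**Corollary 1:** *For every $g>0$ there is $s_1(g)>1$ such that, if $s<s_1(g)$ and $s+g>1$, then w.h.p. the network has no weakly stable fixed point.*

*Proof:* Let $s\le1$, and extend $\psi$ to an odd function. Then $\Phi(q,0,0)=0$. Let $y$ have density $p_{g^2q}$. If $\mathbb E\psi(y)^2\ne q$, a small $\beta$ of suitable sign makes $\Phi$ negative. If $\mathbb E\psi(y)^2=q$, the Gaussian Poincaré inequality gives $g^2\mathbb E\psi'(y)^2>1$, strictly because $\psi$ is not linear. Then a small $\lambda$ makes $\Phi$ negative.

Hence $\Sigma<0$ for $s\le1$. Since $\Sigma$ is upper semicontinuous in $s$, it remains negative slightly beyond $s=1$. ■

The case $s=0$ shows that the classical random network has no stable fixed point at any fixed gain $g>1$.

## 6 Creation of exponentially many attractive fixed points

In this section $s>1$. We describe a neuron by its sign $\sigma_i$ and its aligned input $y_i=\sigma_i\eta_i$, and we prescribe the distribution of the $y_i$.

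A *profile* consists of a variance $v>0$ and a measurable function $k:\mathbb R\to[0,2]$ that vanishes below $-b$, for some $b\in[0,\eta_*)$. We require that $\nu(dy)=2p_v(y)k(y)\,dy$ be a probability measure and that

$$v=g^2q,\qquad q=\int\psi^2d\nu .$$

The *entropy* of the profile is $S=-\int\ln k\,d\nu$, and its *deviation* is $\int p_v\,|k-\mathbf 1_{y>0}|\,dy$. The profile is *stable* if

$$g^2\int\psi'^2d\nu<1\qquad\text{and}\qquad\int y^2\psi'^2d\nu<q. \tag{10}$$

We first find approximate fixed points by combining a second moment estimate with concentration, in the manner of Frieze (1990). We then show that almost all of them lie near attractive fixed points. This step uses the transfer from a planted model found in Achlioptas and Coja-Oghlan (2008).

### 6.1 Approximate fixed points

Fix a stable profile. Choose $w>0$ with $b+w<\eta_*$, and $\theta<1$, such that

$$g^2\int\psi'(y-w)^2d\nu<\theta^2,\qquad\int y^2\psi'(y-w)^2d\nu<\theta^2q. \tag{11}$$

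A *configuration* is a pair $(\sigma,\eta)\in\{\pm1\}^N\times\mathbb R^N$ with $k(y_i)>0$ for all $i$. Its state is $x_i=\sigma_i\psi(y_i)$. Let $\mathcal T$ be the set of configurations for which

$$\Big|\sum_i\varphi(y_i)-N\int\varphi\,d\nu\Big|\le N^{2/3}$$

for each of the five functions $\varphi=\psi^2,\ y^4,\ \ln k,\ \psi'(y-w)^2,\ y^2\psi'(y-w)^2$.

Fix a small $\delta>0$ and put $\rho=\sqrt{1-\delta^2/v}$. Let $M$ be the random measure on $\mathcal T$ with density

$$\prod_ik(y_i)\,p_{\delta^2}\big(\eta_i-\rho g(Wx)_i\big) \tag{12}$$

with respect to counting measure in $\sigma$ and Lebesgue measure in $\eta$. Put $Z=M(\mathcal T)$. For $h\le1/2$, let $Z_h$ be the $M\otimes M$-mass of the pairs in which $\sigma'$ differs from $\sigma$, or from $-\sigma$, in at most $hN$ places.

**Lemma 3:** *For every $\underline s>1$ there is $\epsilon_0>0$ with the following property. Suppose that $s\ge\underline s$, that the deviation is at most $\epsilon\in(0,\epsilon_0]$, and that $S\ge\epsilon^{3/2}$. Then, up to factors $\exp(O(N^{2/3}))$,*

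$$\mathbb EZ=1,\qquad\mathbb EZ_h\le e^{N(H(h)-S)},\qquad\mathbb EZ^2\le1 .$$

*Proof:* We omit factors $\exp(O(N^{2/3}))$ throughout. Averaging (12) over $W$ gives $\prod_ik(y_i)p_{v'}(\eta_i)$ with $v'=v+O(N^{-1/3})$. Since $\|\eta\|^2\le CN$ on $\mathcal T$, we may replace $v'$ with $v$. The result is the law of independent uniform signs $\sigma_i$ and independent $y_i\sim\nu$. By Chebyshev's inequality it gives $\mathcal T$ probability $1-o(1)$. This proves the first assertion.

For a pair of configurations, round the overlap $\langle x,x'\rangle/(qN)$ to a value $r$ on a grid of mesh $N^{-1/3}$ in $[-1,1]$. It suffices to treat each $r$ separately. After averaging over $W$, the pair has density

$$\prod_ik(y_i)\,k(y_i')\,p^{(r)}(\eta_i,\eta_i'),$$

where $p^{(r)}$ is the bivariate Gaussian density with variances $v$ and correlation $\rho^2r$.

On $\mathcal T$ we have $\prod_ik(y_i')\le e^{-NS}$. Use this bound, integrate out $\eta'$, and count the at most $2e^{NH(h)}$ choices of $\sigma'$. This proves the second assertion.

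For the third, take $h=\epsilon^{7/4}$, so that $H(h)\le S$. It remains to treat the pairs not counted in $Z_h$. The constants $c_i,C$ below depend only on $\underline s$. By symmetry we may assume $r\ge0$. Since $\psi^2>1-1/\underline s$, these pairs have $1-r\ge c_1h$. For a function $Y$ of one coordinate of the pair, write

$$[Y]=\sum_{\sigma,\sigma'=\pm1}\iint Y\,k(\sigma\eta)\,k(\sigma'\eta')\,p^{(r)}(\eta,\eta')\,d\eta\,d\eta' .$$

- **Overlap close to one.** We have $\|x-x'\|^2\le2(1-r)N+O(N^{2/3})$. The contribution of $r$ is therefore at most the $N$-th power of $e^{2(1-r)}[e^{-(x-x')^2}]$.

  Replacing $k$ with $\mathbf 1_{y>0}$ changes the bracket by at most $C\epsilon$. The inputs $\eta,\eta'$ have opposite signs with probability $\arccos(\rho^2r)/\pi\ge\sqrt{1-r}/\pi$. Hence the logarithm of the contribution, divided by $N$, is at most

  $$2(1-r)-c_2\sqrt{1-r}+C\epsilon .$$

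  This is negative for $c_1\epsilon^{7/4}\le1-r\le c_3=c_2^2/16$, provided $\epsilon_0$ is small.

- **Overlap $0\le r\le1-c_3$.** For any $t\in[0,1]$, the contribution is at most $[e^{t(xx'-rq)}]^N$. Put

  $$U(\eta)=k(\eta)+k(-\eta),\qquad V(\eta)=k(\eta)\psi(\eta)-k(-\eta)\psi(-\eta),$$

  and expand both functions in Hermite polynomials in $L^2(p_v)$. The function $U$ is even, with mean 1 and variance at most $C\epsilon$. Hence $1\le[1]\le1+C\epsilon r^2$.

  The function $V$ is odd, and $\|V\|^2\le q+C\epsilon$. It lies within $C\sqrt\epsilon$ of $\mathrm{sign}(\eta)\psi(|\eta|)$, whose modulus stays between $\sqrt{1-1/\underline s}$ and 1. So the nonlinear part of $V$ has squared norm at least $c_4$, and

  $$[xx']\le r(q+C\epsilon)-c_4(r-r^3).$$

  For small $\epsilon_0$ it follows that

  $$[e^{t(xx'-rq)}]\le1+C\epsilon r^2-c_5tr+Ct^2 .$$

  Taking $t$ to be a small multiple of $r$ makes the right side at most 1. ■

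### 6.2 From approximate fixed points to attractive ones

For a configuration in $\mathcal T$, the *planted law* of $W$ is its Gaussian law weighted by (12) and normalized. The next proof uses the Gaussian conditioning technique of Bolthausen (2014). The additional difficulty here is that some neurons must be allowed to change branch.

**Lemma 4:** *There is a constant $C$, independent of $\delta$, such that the following holds for small $\delta$, large $N$, and every configuration in $\mathcal T$. Under the planted law, with probability at least $1-\exp(-N^{0.9}/2)$, the network has an attractive fixed point within distance $C\delta\sqrt N$ of $x$.*

*Proof:* Under the planted law, $gWx=\rho'\eta+\delta'\xi$, where $\rho'=\rho+o(1)$, $\delta'=\delta+o(1)$, and $\xi$ is a standard Gaussian vector. The restriction of $W$ to $x^\perp$ is independent of $\xi$ and keeps its original law. In particular, $\|W\|\le C$ and $\|\xi\|\le2\sqrt N$ except with probability $e^{-cN}$.

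Put $B=\mathrm{diag}(g\psi'(y_i-w))$. By (11), $\mathrm{tr}B^2\le\theta^2N$ and $\|B\eta\|\le\theta g\|x\|$. Fix $\theta<\theta_1<\theta_2<1$. The proof has three steps.

- **Adaptive applications of $W$.** Suppose that $W$ is applied to $x$ and then to at most $\ln^4N$ further vectors, each determined by the earlier results. Orthonormalize these vectors successively into $e_0=x/\|x\|,e_1,\dots$, and put $G=(We_0,We_1,\dots)$. The columns of $G$ after the first are independent Gaussian vectors with covariance $I/N$, independent of $\xi$. With probability at least $1-\exp(-N^{0.9})$,

  $$\|BG\|\le\theta_1,\qquad\|G_Q\|\le C\left((|Q|/N)^{1/4}+N^{-1/20}\right)\ \text{ for all }Q, \tag{13}$$

  where $G_Q$ consists of the rows indexed by $Q$.

  For the first bound, consider the Gram matrix of $BG$. By Bernstein's inequality, its off-diagonal entries are at most $N^{-1/30}$ in modulus and its diagonal entries are at most $(\theta+C\delta)^2$.

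  For the second bound, apply the norm estimate of section 2 to $\xi/\sqrt N$ and the Gaussian columns, with $t^2/2=|Q|\ln(eN/|Q|)+2N^{0.9}$, and sum over $Q$. The remaining part is controlled by $\sum_{i\in Q}\eta_i^2\le(|Q|\sum_i\eta_i^4)^{1/2}$.

- **An iteration with receding switching levels.** Put $\ell_n=-b-wn/(n+1)$. Starting from $(\sigma^0,\eta^0,x^0)=(\sigma,\eta,x)$, define $\eta^n=gWx^{n-1}$. Obtain $\sigma^n$ from $\sigma^{n-1}$ by reversing the signs for which $\sigma_i^{n-1}\eta_i^n<\ell_n$. Set $x_i^n=\sigma_i^n\psi(\sigma_i^n\eta_i^n)$. This is well defined, because always $\sigma_i^n\eta_i^n\ge\ell_n>-b-w$. A reversal at step $n$ requires

  $$|\eta_i^n-\eta_i^{n-1}|\ge\frac{w}{n(n+1)}. \tag{14}$$

  Let $\omega_n=\|x^n-x^{n-1}\|/\sqrt N$. Since $\|\eta^1-\eta^0\|\le C\delta\sqrt N$, we have $\omega_1\le C_1\delta$. We claim that on the event (13),

  $$\omega_n\le C_1\delta\,\theta_2^{n-1}\qquad\text{for }n\le m=\lceil\ln^3N\rceil .$$

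  Assume this up to $n$. Then $\eta^{n+1}-\eta^n=gGa$ for a vector $a$ of norm $\omega_n\sqrt N$. Let $Q$ be the set of neurons with $\sum_{l\le n}|\eta_i^{l+1}-\eta_i^l|\ge w/2$. The triangle inequality gives $|Q|\le C\delta^2N$.

  A neuron outside $Q$ has never been reversed, and its state changes by at most $|(BGa)_i|$. A neuron in $Q$ that is not reversed at this step changes by at most $C|(Ga)_i|$. By (14), at most $Cn^4\omega_n^2N$ neurons are reversed at this step, and each changes by at most $Cn^2|(Ga)_i|$. So (13) yields

  $$\omega_{n+1}\le\omega_n\left(\theta_1+C\delta^{1/2}+Cn^3\omega_n^{1/2}+Cn^2N^{-1/20}\right)\le\theta_2\,\omega_n$$

  for small $\delta$ and large $N$. This proves the claim.

- **Existence and stability.** Put $d_i=1-(x_i^m)^2$. For complex $|\zeta|\le1$, let

  $$B_\zeta=\mathrm{diag}\left(\frac{g\zeta d_i}{1-\zeta sd_i}\right).$$

  By (3), its entries are bounded, and outside the set $Q$ of the last step their moduli are at most those of $B$. Hence (13) implies $\|B_\zeta G\|\le\theta_2$.

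  Fix $\zeta$ and a coordinate vector $e$. Continue the adaptive sequence with the real and imaginary parts of $(B_\zeta W)^le$, for $l<m'=\lceil\ln^2N\rceil$. On the event (13) for this longer sequence, each application of $B_\zeta W$ reduces the norm by the factor $\theta_2$.

  Take a union bound over $e$ and over a net of values $\zeta$ of mesh $\exp(-\ln^{5/2}N)$. On the net, $\|(B_\zeta W)^{m'}\|\le\sqrt N\theta_2^{m'}=o(1)$. Since $\|W\|\le C$, it follows that

  $$\|(B_\zeta W)^{m'}\|\le1/2\qquad\text{for all }|\zeta|\le1, \tag{15}$$

  even if the $d_i$ are changed by $\exp(-\ln^{5/2}N)$.

  Now freeze the signs and consider the map $R(x')_i=\sigma_i^m\psi(\sigma_i^mg(Wx')_i)$. Near $x^{m-1}$ it has bounded second derivatives. At that point its derivative is $B_1W$ and its displacement is at most $\exp(-c\ln^3N)$. By (15), $\|(I-B_1W)^{-1}\|\le C^{m'}$. The Newton–Kantorovich theorem gives a fixed point $x^*$ of $R$ within distance $\exp(-c'\ln^3N)$ of $x^m$.

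  By the definition of $\psi$, the point $x^*$ is fixed by $F$, and $\|x^*-x\|\le C\delta\sqrt N$. At $x^*$, (15) gives

  $$\det(I-\zeta J)=\det(I-\zeta sD)\det(I-B_\zeta W)\ne0\qquad\text{for }|\zeta|\le1 .$$

  Thus $x^*$ is attractive. ■

### 6.3 The number of attractors

**Theorem 2:** *Suppose that a stable profile satisfies the hypotheses of Lemma 3. Then for every $\epsilon'>0$, w.h.p. $A_N\ge e^{N(S-\epsilon')}$.*

*Proof:* By Lemma 3 and the Paley–Zygmund inequality, the set of matrices with $\|W\|\le3$ and $\ln Z\ge-CN^{2/3}$ has probability at least $\exp(-CN^{2/3})$. By Gaussian isoperimetry, $W$ lies w.h.p. within Frobenius distance $CN^{-1/6}$ of this set. For fixed $\delta$, (12) shows that $\ln Z$ is $CN$-Lipschitz on $\{\|W\|\le3\}$. Hence $\ln Z\ge-CN^{5/6}$ w.h.p.

By Lemma 4, the configurations with no attractor within distance $C\delta\sqrt N$ have expected $M$-mass at most $\exp(CN^{2/3}-N^{0.9}/2)$. So w.h.p. their mass is less than $Z/2$.

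Assign each remaining configuration to a nearby attractor. Two configurations assigned to the same attractor differ in at most $hN$ signs, where $h=O(\delta^2)$. The Cauchy–Schwarz inequality gives $Z^2/4\le A_NZ_h$. By Lemma 3 and Markov's inequality, $A_N\ge e^{N(S-H(h)-o(1))}$ w.h.p. Finally take $\delta$ small. ■

To construct profiles we use the following *adjustment*. By (3), the functions $1,\psi^2,\psi'^2$ are linearly independent on $[1,2]$. Adding to $k$ a combination of them, restricted to that interval, changes their three integrals against $\nu$ by any prescribed small amounts. The supremum of the added function is of the same order as those amounts.

Let $\xi$ be a standard Gaussian variable. Since $\psi(y)/y$ decreases for $y>0$, the equation $v=g^2\mathbb E\psi(\sqrt v|\xi|)^2$ has a unique solution $v_0>0$. Put

$$\chi(s,g)=g^2\,\mathbb E\,\psi'(\sqrt{v_0}\,|\xi|)^2 .$$

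This is the left side of (7) when the inputs are Gaussian and each neuron takes the sign of its input. We call the curve $\chi=1$ the *mean-field line*.

**Theorem 3:** *Suppose $s>1$ and $\chi(s,g)\le1$. Then there is $c>0$ such that, for all parameters in a neighborhood of $(s,g)$, w.h.p. $A_N\ge e^{cN}$.*

*Proof:* Take a small $b>0$ and any parameters within distance $b$ of $(s,g)$. Keep $v=v_0$ and start from

$$k=\mathbf 1_{y>b}+\tfrac12\mathbf 1_{|y|\le b}.$$

An adjustment of size $O(b)$ turns this into a profile for which the first expression in (10) equals $\chi(s,g)-b<1$. The second inequality in (10) holds for small $b$, because $y\psi'(y)<\psi(y)$ for $y\ge0$.

The deviation is $O(b)$, and

$$S=2\int p_v\,(-k\ln k+k-\mathbf 1_{y>0})\,dy=2p_v(0)\,b\ln2+O(b^2).$$

So Theorem 2 applies when $b$ is small. ■

## 7 The critical self-excitation at high gain

**Theorem 4:** *Let $s_c(g)$ be given by (1), and let $0<\epsilon<1<T$. For all sufficiently large $g$, the following hold.*

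- *If $0\le s\le s_c(g)-\epsilon$, then w.h.p. the network has no weakly stable fixed point.*
- *If $s\ge s_c(g)+\epsilon$, then w.h.p. it has exponentially many attractive fixed points.*
- *If $s_c(g)+\epsilon\le s\le s_c(g)+T$, then both $N^{-1}\ln A_N$ and $N^{-1}\ln A_N^+$ converge in probability to $\Sigma(s,g)$. Uniformly in this range, as $g\to\infty$,*

$$\Sigma(s,g)=\sqrt{\frac2\pi}\ \frac{s-s_c(g)+o(1)}{g}.$$

*Proof:* In this proof, asymptotic notation refers to $g\to\infty$. Put

$$a=\frac{\sqrt{2/\pi}}g,\qquad s_0=\tfrac14\ln(4ag^2)=s_c+\frac{1-\gamma}4,\qquad t=s-s_0 .$$

Assume first that $t$ is bounded. Let $q\in[1-1/g,1]$, an interval that contains $[q_0,1]$, and put $v=g^2q$. Restrict the multipliers to the box

$$\lambda=\alpha a/4,\qquad\tfrac12\le\alpha\le2,\qquad|\beta|\le1 .$$

Define

$$X(y)=\tfrac14ag^2\psi'(y)^2,\qquad k_0=e^{-\beta d-\alpha X},$$

with $k_0=0$ for $y\le-\eta_*$. Let $k=k_0/\Lambda$, where $\Lambda=2\int p_vk_0\,dy$, and let $\nu=2p_vk\,dy$.

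On the outer branch $u=y+s\tanh u\le y+s$, so

$$\psi'(y)\ge\mathrm{sech}^2(y+s). \tag{16}$$

Moreover, $\psi'(y)=(4+o(1))e^{-2(y+s)}$ uniformly for $y$ bounded below. Thus $X(y)=(1+o(1))e^{-4(y+t)}$ for such $y$, and $X(y)\ge ce^{-4y}$ on the whole branch. Also $d\le\min\{1/s,\ C\sqrt{X/g}\}$.

It follows that $|k_0-\mathbf 1_{y>0}|$, $k_0X$ and $k_0\sqrt X$ are all at most $Ce^{-2|y|}$. The ratio $2p_v(y)/a$ is bounded and tends to 1. The limiting form of $k_0$ is $\exp(-\alpha e^{-4(y+t)})$, which is the distribution function of a Gumbel law with mean $-t+(\ln\alpha+\gamma)/4$. Dominated convergence gives, uniformly in the parameters,

$$\Phi=\lambda+\beta(1-q)+\ln\Lambda=\beta(1-q)+a\left(t+\frac{\alpha-\ln\alpha-\gamma}4+o(1)\right), \tag{17}$$

$$g^2\int\psi'^2d\nu=\frac1\alpha+o(1),\qquad\int(1-\psi^2)\,d\nu=O(g^{-3/2}),\qquad\int\frac{y^2}v\,d\nu=1+o(1). \tag{18}$$

In the same way, $k\le1+o(1)$, the deviation is $O(1/g)$, and $\int y^2\psi'^2d\nu=O(g^{-2})$.

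- **Assume $s\le s_c-\epsilon$.** Here $t$ need not be bounded. Take $\alpha=1$, $\beta=0$, and put $s'=s_c-\epsilon$. By (16), the integral in $\Phi$ can only increase if we replace $\psi'$ with $\mathrm{sech}^2(y+s')$ and integrate over $y>-s'$. The calculation leading to (17) applies to this larger integral. It gives $\Sigma\le a(-\epsilon+o(1))<0$, and Theorem 1 yields the first assertion.

- **Assume $s_c+\epsilon\le s\le s_c+T$.** Let $\Psi(q)$ be the minimum of $\Phi$ over the box. The minimizer is unique by strict convexity, and

  $$\partial_\lambda\Phi=1-g^2\!\int\psi'^2d\nu,\qquad\partial_\beta\Phi=\int\psi^2d\nu-q,\qquad\partial_q\Phi=-\beta+\frac1{2q}\left(\int\frac{y^2}vd\nu-1\right).$$

  By (18), the minimizer has $\alpha=1+o(1)$ and $\partial_\lambda\Phi=0$. By the envelope theorem, $\Psi'(q)=-\beta+o(1)$ at the minimizing $\beta$.

  Again by (18), the minimizer has $\beta=-1$ at $q=1-1/g$ and $\beta=1$ at $q=1$. So $\Psi$ attains its maximum at an interior point $q^*$. There $\beta=o(1)$, and hence $\partial_\beta\Phi=0$. The corresponding measure $\nu$ therefore satisfies

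  $$\int\psi^2d\nu=q^*,\qquad g^2\int\psi'^2d\nu=1,\qquad S=\Psi(q^*)\ge\Sigma(s,g).$$

  By (17), $S=a(s-s_c+o(1))$.

  Now fix a large $g$. Cut $k$ off below $-b$, with $b$ close to $\eta_*$, and adjust it to a profile with $g^2\int\psi'^2d\nu$ slightly less than 1. The entropy and the deviation change arbitrarily little. The resulting profile is stable, has deviation $O(1/g)$, and has entropy at least $a\epsilon/2$. So Theorem 2 applies, with $\underline s=2$.

  Together with Theorem 1, this shows that for every $\epsilon'>0$, w.h.p.

  $$\Psi(q^*)-\epsilon'\le N^{-1}\ln A_N\le N^{-1}\ln A_N^+\le\Sigma(s,g)+\epsilon' .$$

  Hence $\Sigma(s,g)=\Psi(q^*)$, and the third assertion follows.

- **Assume $s>s_c+T$.** Uniformly for such $s$, the asymptotic form of $\psi'$ gives $\chi(s,g)=(1+o(1))e^{-4(s-s_0)}<1$. Theorem 3 completes the proof of the second assertion. ■

The same formula for $\chi$ holds for bounded $s-s_0$. So at high gain the mean-field line is $s=s_0+o(1)$, which exceeds the true threshold by $(1-\gamma)/4$.

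There is a counterpart for self-inhibiting neurons. Replacing $(s,W)$ with $(-s,-W)$ replaces $F$ with $-F$. Nonzero fixed points then become orbits $\{x,-x\}$ of period two, with the same moduli of Jacobian eigenvalues. Thus attractive orbits of this form are born at $s=-s_c(g)+o(1)$.

## 8 Relation to continuous-time networks and mean-field theory

The continuous-time network

$$\dot u=-u+s\tanh u+gW\tanh u$$

has the same fixed points as (2), and its linearization has the same spectrum as $J-I$. Every attractive fixed point of (2) is therefore an asymptotically stable equilibrium, and every Lyapunov stable equilibrium is weakly stable. The number of stable equilibria lies between $A_N$ and $A_N^+$, so Theorems 1–4 and Corollary 1 hold for this network as well.

No calculation with Gaussian inputs can find the attractors beyond the mean-field line. Suppose that the inputs have density $p_v$ and that outer branches are assigned to the neurons by any rule. Since $\psi$ increases, self-consistency gives $v\le g^2\mathbb E\psi(\sqrt v|\xi|)^2$, and hence $v\le v_0$. Since $\psi'$ decreases, the left side of (7) is then at least $\chi(s,g)$.

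The attractors that exist for $\chi>1$ thus have non-Gaussian inputs. For any given state such inputs are exponentially unlikely, but the freedom of bistable neurons to choose a branch outweighs this cost.

## 9 Conclusion

We have located the birth of attractive fixed points in large random networks at high gain. A self-connection must exceed $\frac14\ln g$ by an explicit constant before the network has any stable fixed point. Once it does, the network has exponentially many, and throughout a bounded window above the threshold their growth rate is given exactly by (4). At every gain, the onset lies strictly after the neurons become bistable and strictly before the mean-field line.

Three questions remain open. At moderate gain we have not shown that the upper and lower bounds coincide. We have not excluded attractive orbits of longer period below the threshold. Finally, we have not estimated the time that a typical trajectory needs to reach one of the attractors.
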